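\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[width=150mm,height=220mm,centering]{geometry}
\usepackage{cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[Critical frequency density for STFT phase retrieval]
{The Critical Frequency Density for Continuous-Time STFT Phase Retrieval with the Rectangular Window}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
STFT phase retrieval with a window supported in $[-B,B]$ is usually based on frequency samples of density $4B$. We show that for the rectangular window, with all time shifts available, the critical density for $2B$-nonseparable signals is $B$. If the set of frequencies has Beurling--Malliavin density less than $B$, then two inequivalent $B$-nonseparable Schwartz functions have the same measurements. Conversely, every $2B$-nonseparable signal in $L^p(\R)$, $1\le p<\infty$, is determined up to a global phase by $45$ explicit frequencies together with any set of density greater than $B$ whose points are distinct modulo $1/(2B)$. The statement becomes false if either the $45$ frequencies or the incongruence condition is dropped. The $45$ frequencies alone determine every signal in a dense $G_\delta$ subset of $L^p(\R)$.
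\end{abstract}

\maketitle

\section{Introduction}
Phase retrieval asks for a signal when only the moduli of its linear measurements are recorded, as happens in optics and diffraction imaging \cite{Walther,Shechtman}. In this paper the measurements come from the short-time Fourier transform (STFT) with a window $\phi$,
\[
\mathcal V_\phi f(t,\omega):=\int_\R f(x)\,\overline{\phi(x-t)}\,e^{-2\pi i\omega x}\,dx,\qquad (t,\omega)\in\R^2 .
\]
Fix $1\le p<\infty$. We say that $f\in L^p(\R)$ is \emph{determined} on a subset of $\R^2$ if every $g\in L^p(\R)$ with $|\mathcal V_\phi g|=|\mathcal V_\phi f|$ on that set equals $\lambda f$ for some $\lambda\in\T:=\{z\in\C:|z|=1\}$. A window supported in $[-B,B]$ cannot compare phases across a gap of length $2B$. It is therefore natural to consider \emph{$L$-nonseparable} signals, that is, signals which do not vanish a.e.\ on any interval of length $L$, where $L\le 2B$.

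Grohs and Liehr \cite{GL} proved that no single window determines all of $L^2(\R)$ on a lattice or on equidistant parallel lines. For windows of Gaussian or Hermite type, analyticity offers several ways around this obstruction. One can use parallel lines that are not part of an equidistant family \cite{Liehr}, several windows on a lattice \cite{GLR,SunZhou}, or a suitable uniformly discrete set \cite{DGLT}.

For compactly supported windows, the standard first step is to note that $|\mathcal V_\phi f(t,\cdot)|^2$ is bandlimited to $[-2B,2B]$, so that it can be interpolated from frequencies of density $4B$. In this way, Bartusel's full-plane result \cite{Bartusel} for the rectangular window $\chi_{[-B,B]}$ shows that $2B$-nonseparable signals in $L^2(\R)$ are determined on $\R\times\frac1{4B}\Z$. Chen, Lu, Sun and Zhao \cite{CLSZ1} obtained uniqueness with two windows, both for all times and for a time grid. Their frequencies are either $\frac1{4B}\Z$ or a positive sequence with
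\begin{equation}\label{eq:4B}
\limsup_{n\to\infty}\frac n{\omega_n}>4B .
\end{equation}
More recently, the same authors \cite{CLSZ2} designed reconstruction algorithms for frequency grids $\mathfrak b\Z$ with $\mathfrak b\le1/(4B)$. They also showed that the rectangular window alone fails on every finite union of translates of a time grid, even if all frequencies are known \cite[Theorem 2.6]{CLSZ2}.

This suggests the transposed question. If all times are known, how many frequencies does the rectangular window need? Grids point to the answer $4B$, because the examples of \cite{GL} rule out $\R\times\mathfrak b\Z$ for every $\mathfrak b>1/(4B)$.

In this paper we prove that the answer is $B$. This is one quarter of the rate in \eqref{eq:4B}, and half of the rate needed to recover one windowed piece of $f$ from its Fourier samples \emph{with} phases. Let $\phi=\chi_{[-B,B]}$, let $\Omega$ be a locally finite set of frequencies, and let $D$ denote the Beurling--Malliavin density. Let $\Omega_0$ consist of $45$ consecutive points of $\frac1{10B}\Z$; other choices are allowed in Definition~\ref{def:anchor}.
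\begin{itemize}
\item If $D(\Omega)<B$, then some $B$-nonseparable Schwartz function is not determined on $\R\times\Omega$ (Theorem~\ref{thm:lower}).
\item If $\Omega\supset\Omega_0\cup\Lambda$, where $D(\Lambda)>B$ and the points of $\Lambda$ are distinct modulo $1/(2B)$, then every $2B$-nonseparable $f\in L^p(\R)$ is determined on $\R\times\Omega$ (Theorem~\ref{thm:main}).
\item Every $f\in L^p(\R)$ whose STFT has no zero on $\R\times\Omega_0$ is determined on these $45$ lines. Such signals form a dense $G_\delta$ set (Theorem~\ref{thm:finite}).
\end{itemize}
In particular, if $B\mathfrak b$ is irrational, then $\mathfrak b\Z\cup\Omega_0$ suffices for all $2B$-nonseparable signals exactly when $\mathfrak b<1/B$. Thus finitely many extra frequencies allow a grid four times as coarse. These results concern uniqueness only. We do not decide the case $D(\Omega)=B$, and we do not claim that the number $45$ is minimal.

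Below the rate $4B$, interpolation in $\omega$ is not available. We use instead the continuous form of the sliding DFT recursion, in which each frequency channel is a forced harmonic oscillator. Section 2 contains the preliminaries and the counterexamples. Section 3 studies pairs of forces that give nine oscillators the same energies. In Section 4 we deduce that two signals with the same data on $\R\times\Omega_0$ differ by a phase factor which agrees at the two ends of the window. In Section 5 we show that above the critical density this factor is constant.

\section{Preliminaries and Counterexamples}
Throughout the paper, $\phi=\chi_{[-B,B]}$ and $1\le p<\infty$, and all sets of frequencies are locally finite. The main results are stated for general $B$. In the lemmas and proofs we dilate so that $2B=1$, shift the time variable, and write
\[
Vf(t,\omega)=\int_t^{t+1}f(x)e^{-2\pi i\omega x}\,dx .
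\]
The critical density then becomes $1/2$.

\subsection{Basic results}
\begin{definition}\label{def:anchor}
A set of frequencies is called nonresonant if its points are distinct modulo $1/(2B)$. An anchor set is a set
\[
\Omega_0=\Bigl\{\theta_l+\frac j{2B}:\ 1\le l\le5,\ 1\le j\le 9\Bigr\},
\]
where $\theta_1,\dots,\theta_5$ are distinct modulo $1/(2B)$. The nine points with a given $l$ form its $l$-th row.
\end{definition}

Let $\Lambda$ be a locally finite real sequence, with repetitions allowed. Its Beurling--Malliavin density $D(\Lambda)$ is the supremum of all $d\ge0$ for which there are disjoint bounded intervals $I_n$ with
\[
\sum_n\frac{|I_n|^2}{1+\operatorname{dist}(0,I_n)^2}=\infty,\qquad \#(\Lambda\cap I_n)\ge d|I_n|\quad\text{for all }n.
\]
Adding or deleting finitely many points does not change $D$, and repeating every point $k$ times multiplies $D$ by $k$. We have $D(\mathfrak b\Z)=1/\mathfrak b$, and $D(\{\omega_n\})\ge\limsup n/\omega_n$ for an increasing positive sequence. We write $\hat u(\omega)=\int u(x)e^{-2\pi i\omega x}dx$.

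\begin{proposition}[{\cite{BM}, \cite[Chapters IX and X]{Koosis}}]\label{prop:BM}
Let $\ell>0$.
\begin{enumerate}
\item[(i)] If $\ell<D(\Lambda)$, $u\in L^1(\R)$ is supported in an interval of length $\ell$, and $\hat u$ vanishes on $\Lambda$ with the prescribed multiplicities, then $u=0$.
\item[(ii)] If $\ell>D(\Lambda)$, then there is a nonzero smooth function $u$, supported in an interval of length $\ell$, with $\hat u=0$ on $\Lambda$.
\end{enumerate}
\end{proposition}

We often use the fact that the derivative of a locally absolutely continuous function vanishes a.e.\ on its zero set. The following matrix version lets us differentiate a linear relation whose coefficients have no regularity.

\begin{lemma}\label{lem:diff}
Let $M(t)$ be a locally absolutely continuous real or complex matrix function on an interval. Then for a.e.\ $t$, the matrix $M'(t)$ maps the kernel of $M(t)$ into the column space of $M(t)$.
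\end{lemma}

\begin{proof}
All but countably many $t$ are limits of points $s_n\ne t$ at which $M$ has the same rank as at $t$. Take such a $t$ at which $M'(t)$ exists. Every limit of the subspaces $\ker M(s_n)$ is contained in $\ker M(t)$ and has the same dimension. Hence each $c\in\ker M(t)$ is a limit of vectors $c_n\in\ker M(s_n)$. The vectors
\[
\frac{M(s_n)-M(t)}{s_n-t}\,c_n=-M(t)\frac{c_n}{s_n-t}
\]
lie in the column space of $M(t)$ and converge to $M'(t)c$.
\end{proof}

The next lemma restates the invertibility of confluent Vandermonde matrices.

\begin{lemma}\label{lem:exp}
Let $\nu_j=2\pi(\theta+j)$, and let $s_1,\dots,s_m\in\R$ be distinct modulo $1$. Let $P_k$ be polynomials of degree at most $d_k$, where $\sum_k(d_k+1)\le9$. If $\sum_kP_k(\nu_j)e^{i\nu_js_k}=0$ for $1\le j\le9$, then all $P_k$ are zero.
\end{lemma}

\subsection{Counterexamples for Non-Uniqueness}
If $Vf_0\cdot Vf_1=0$ on a set, then $f_0+f_1$ and $f_0-f_1$ have the same STFT magnitudes there. This is the idea behind the complement property of \cite{BCE}, and it gives our lower bound.

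\begin{theorem}\label{thm:lower}
Suppose that $D(\Omega)<B$. Then there are $B$-nonseparable Schwartz functions $f$ and $g$, not equal up to a global phase, such that $|\mathcal V_\phi f|=|\mathcal V_\phi g|$ on $\R\times\Omega$.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:BM}(ii), there is a smooth $r_0\neq0$ with $\hat r_0=0$ on $\Omega$ whose support has convex hull $[0,\ell]$, where $\ell<1/2$. Put $r=r_0+r_0(\cdot-\frac12+\ell)$. Then $\hat r=0$ on $\Omega$, and the support of $r$ has convex hull $[0,\frac12]$. Define
\[
f_0=\sum_{n\in\Z}2^{-|n|}r(\cdot-n),\qquad f_1=f_0(\cdot-\tfrac12).
\]
If $t\in[\frac12,1]+\Z$, neither $t$ nor $t+1$ lies in $(0,\frac12)+\Z$. Hence $Vf_0(t,\cdot)=0$ on $\Omega$. Likewise, $Vf_1(t,\cdot)=0$ on $\Omega$ if $t\in[0,\frac12]+\Z$. So $f=f_0+f_1$ and $g=f_0-f_1$ have the same measurements. They are not proportional, since $f_0$ and $f_1$ are nonzero and $f_0f_1=0$. Neither vanishes identically on a one-sided neighbourhood of a point of $\frac12\Z$, so both are $\frac12$-nonseparable.
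\end{proof}

The following examples explain the other hypotheses of Theorem~\ref{thm:main}. Part (i) extends \cite[Theorem 2.6]{CLSZ2} by the classical device of zero flipping \cite{Walther}. Part (ii) is a special case of \cite[Theorem 3.1]{GL} and shows that the anchor set cannot be dropped. Part (iii) shows that nonresonance cannot be dropped.

\begin{proposition}\label{prop:examples}
On each of the following sets, some $2B$-nonseparable $f\in L^p(\R)$ is not determined:
\begin{enumerate}
\item[(i)] $\mathcal T\times\R$, where $\mathcal T\subset\R$ is nowhere dense;
\item[(ii)] $\R\times\mathfrak b\Z$, where $\mathfrak b>1/(4B)$;
\item[(iii)] $\R\times(\Omega_0\cup\Lambda)$, where $\Omega_0$ is finite, $Q\ge3$ is an integer and $\Lambda=\frac1{2B}(\Z\setminus Q\Z)$, so that $D(\Lambda)=2B(1-1/Q)>B$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i)\, The set $Z=\overline{\mathcal T}\cup(\overline{\mathcal T}+1)\cup\Z$ is closed and nowhere dense. Let $y=0$ on $Z$, and let $y(x)=c_I\exp(-1/((x-a)(b-x)))$ on each component $I=(a,b)$ of $\R\setminus Z$. Choose $c_I>0$ so small that $y$ is a Schwartz function. The functions $y'\pm y$ vanish on no interval and are not proportional. For $t\in\mathcal T$, integration by parts gives $V(y'\pm y)(t,\omega)=(2\pi i\omega\pm1)Vy(t,\omega)$.

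(ii)\, Let $f=\sum_kc_k\chi_{[k/\mathfrak b,\,k/\mathfrak b+1]}$, with $c_0=1+i$ and $c_k=2^{-|k|}$ otherwise. It is $1$-nonseparable because $1/\mathfrak b<2$. A nonempty intersection of $[t,t+1]$ with the $k$-th interval has midpoint $(t+1+k/\mathfrak b)/2$. Hence $Vf(t,n\mathfrak b)=e^{-\pi in\mathfrak b(t+1)}\sum_kc_k\rho_k$, where the $\rho_k$ are real and do not depend on the coefficients. So $f$ and $\bar f$ have the same measurements, and they are not proportional.

(iii)\, Applying $\prod_{\omega\in\Omega_0}(d/dx-2\pi i\omega)$ to a bump function, we obtain a nonzero $r\in C_c^\infty(0,\frac1{2Q})$ with $\hat r=0$ on $\Omega_0$. Put
\[
f_0=\sum_{n\in\Z}2^{-|\lfloor n/(4Q)\rfloor|}\,r\bigl(\cdot-\tfrac nQ\bigr),\qquad f_1=f_0\bigl(\cdot-2-\tfrac1{2Q}\bigr).
\]
For $\omega\in\Omega_0$ we have $Vf_0(t,\omega)=0$ unless $t\in(0,\frac1{2Q})+\frac1Q\Z$. For $\omega\in\Lambda$ we have $Vf_0(t,\omega)=0$ unless $(t,t+1)$ meets $4\Z$, since $f_0$ is $\frac1Q$-periodic on each $[4k,4k+4]$. In both cases $Vf_0\cdot Vf_1=0$ for all $t$, and we take $f_0\pm f_1$.
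\end{proof}

\section{Rigidity on a Fixed Row of Frequencies}
For $v,w\in\C^2$, set
\[
[v,w]=v_1\overline{w_1}-v_2\overline{w_2},\qquad v^\perp=(\overline{v_2},\overline{v_1}).
\]
Then $[v,v^\perp]=0$ and $[v^\perp,v^\perp]=-[v,v]$. We call $v$ \emph{null} if $[v,v]=0$. A vector orthogonal to a nonzero null vector is a multiple of it.

Fix $\theta\in\R$ and let $\nu_j=2\pi(\theta+j)$, $1\le j\le9$. Suppose that $|Vf|=|Vg|$ at the frequencies $\theta+j$ for all times. Put
\[
F=(f,g),\qquad X_j(t)=e^{i\nu_jt}\,VF(t,\theta+j),\qquad h(t)=e^{-2\pi i\theta}F(t+1)-F(t).
\]
The functions $X_j$ are locally absolutely continuous, and
\begin{equation}\label{eq:osc}
X_j'=i\nu_jX_j+h,\qquad [X_j,X_j]=0,\qquad 1\le j\le9 .
\end{equation}
Note that the force $h$ does not depend on $j$. Let $E=\{t:h(t)\ne0\}$. Differentiating $[X_j,X_j]=0$, and using that $X_j'=0$ a.e.\ on $\{X_j=0\}$, we obtain
\begin{equation}\label{eq:first}
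\re[X_j,h]=0\quad\text{and}\quad X_j\ne0\qquad\text{a.e.\ on }E .
\end{equation}
Let $\mathcal M(t)$ be the complex $9\times4$ matrix with rows $(X_j(t),\nu_jX_j(t))$. We call $t$ \emph{regular} if $\mathcal M(t)$ has rank $4$. In this section, a linear polynomial is a complex polynomial of degree at most one.

\begin{lemma}\label{lem:core}
For a.e.\ $t\in E$ there is a real number $\xi=\xi(t)$ such that
\begin{equation}\label{eq:core}
(\nu_j-\xi)\,[X_j(t),h(t)]=i\,[h(t),h(t)],\qquad1\le j\le9 .
\end{equation}
Moreover, almost every $t$ with $[h(t),h(t)]\ne0$ is regular.
\end{lemma}

\begin{proof}
The proof has four steps.

(i)\, Consider first the points of $E$ at which $h=(\eta_1,\eta_2)$ is null. It suffices to show that at almost all of them $[X_j,h]\ne0$ for at most one $j$, since we can then take $\xi=\nu_j$.

Write $X_j=(a_j,b_j)$, $z_1=\eta_1/a_j$ and $z_2=\eta_2/b_j$. Then $[h,X_j]=|a_j|^2(z_1-z_2)$ and $|z_1|=|z_2|$, while $\re z_1=\re z_2$ by \eqref{eq:first}. If $[X_j,h]\neq0$, it follows that $z_2=\overline{z_1}$. Hence
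\[
a_jb_j=\frac{\eta_1\eta_2}{|z_1|^2},\qquad \frac{(a_jb_j)'}{a_jb_j}=2i\nu_j+2\re z_1 .
\]
Where this occurs for two indices $j\ne k$, the function $H=a_jb_j\overline{a_kb_k}$ satisfies $H>0$ and $\im H'=2(\nu_j-\nu_k)H\ne0$. Since $\im H'=0$ a.e.\ on $\{\im H=0\}$, these points form a null set.

(ii)\, Interchanging $f$ and $g$ changes the sign of the form, so it remains to treat $E_+=\{[h,h]>0\}$. For $j\ne k$, almost everywhere on $\{\det(X_j,X_k)=0\}$ we have
\[
0=\det(X_j,X_k)'=\det(h,X_k-X_j).
\]
On that set $X_k-X_j$ is null, so on its intersection with $E_+$ we get $X_k=X_j$ a.e. Differentiating again gives $(\nu_k-\nu_j)X_j=0$. By \eqref{eq:first}, the $X_j$ are therefore pairwise independent over $\C$ a.e.\ on $E_+$.

At almost every $t_*\in E_+$ we thus have $X_j=r_j(ih+w_jh^\perp)$ with real $r_j\ne0$ and distinct $w_j\in\T$. Three points of a circle are not collinear, so $X_1,X_2,X_3$ are independent over $\R$. On a small open interval $U\ni t_*$, no $X_j$ vanishes, and the orthogonal complement of $X_1,X_2,X_3$ for the real form $\re[\cdot,\cdot]$ is spanned by an absolutely continuous vector $N(t)$ with $[N,N]=1$. Countably many such intervals cover almost all of $E_+$, so we may work on one of them. Almost everywhere on $U$,
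\[
h=\rho N,\qquad N'=i\xi N+\bar\beta N^\perp,\qquad (N^\perp)'=\beta N-i\xi N^\perp ,
\]
where $\rho(t),\xi(t)$ are real and $\beta(t)$ is complex. Write $X_j=x_jN+y_jN^\perp$. Then $|x_j|=|y_j|\ne0$, and \eqref{eq:osc} becomes
\[
x_j'=i(\nu_j-\xi)x_j-\beta y_j+\rho,\qquad y_j'=i(\nu_j+\xi)y_j-\bar\beta x_j .
\]
Define $u_j=i/x_j$ and $w_j=iy_j/x_j=e^{i\varphi_j}$ on $U$, so that $X_j=(iN+w_jN^\perp)/u_j$. We have
\[
\frac{u_j'}{u_j}=-i(\nu_j-\xi+\beta w_j-\rho u_j),\qquad
i\varphi_j'=i(\nu_j+\xi-\overline{\beta w_j})+\frac{u_j'}{u_j}.
\]
Almost everywhere on $E\cap U$ the $w_j$ are distinct and $u_j$ is real. Hence $u_j'$ is also real a.e.\ there, which gives
\begin{equation}\label{eq:frame}
\rho u_j=\nu_j-\xi+\re(\beta w_j),\quad u_j'=u_j\im(\beta w_j),\quad\varphi_j'=\nu_j+\xi-\re(\beta w_j).
\end{equation}

(iii)\, We claim that for a.e.\ $t\in E\cap U$ there is no relation
\begin{equation}\label{eq:mobius}
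P(\nu_j)w_j=R(\nu_j)\quad\text{for eight indices }j
\end{equation}
with linear polynomials $P,R$, not both zero. In particular, such points $t$ are regular.

Suppose that \eqref{eq:mobius} holds. Then $|P|=|R|$ on $\R$. Since the $w_j$ are distinct, $P$ and $R$ are not proportional, so both have degree exactly one. Lemma~\ref{lem:diff}, applied to the matrix with the eight rows $(w_j,\nu_jw_j,1,\nu_j)$, gives linear polynomials $P_1,R_1$ with $P(\nu_j)w_j'=P_1(\nu_j)w_j+R_1(\nu_j)$. Multiplying by $P(\nu_j)$ and using \eqref{eq:frame} and \eqref{eq:mobius}, we find that
\[
i(\nu+\xi)PR-\tfrac i2\bigl(\beta R^2+\bar\beta P^2\bigr)=P_1R+R_1P
\]
at eight values of $\nu$. The left side has degree three and the right side has degree at most two. This proves the claim.

(iv)\, Finally we show that $\beta=0$ a.e.\ on $E\cap U$. The first identity in \eqref{eq:frame} is a relation between the columns of the real matrix with rows $(\re u_j,\nu_j,1,\cos\varphi_j,\sin\varphi_j)$. Since $\rho\ne0$, the last four columns span its column space. By Lemma~\ref{lem:diff}, this space contains the vector with entries
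\[
\rho u_j'+\im(\beta w_j)\varphi_j'=2\nu_j\im(\beta w_j).
\]
Hence
\begin{equation}\label{eq:ST}
\nu_jS(\varphi_j)=T(\varphi_j),\qquad1\le j\le9,
\end{equation}
where $S(\varphi)=\im(\beta e^{i\varphi})-a$ for some $a\in\R$, and $T$ is a real trigonometric polynomial of degree at most one.

Now apply Lemma~\ref{lem:diff} to the relation \eqref{eq:ST} and the matrix with rows
\[
(1,\ \cos\varphi_j,\ \sin\varphi_j,\ \nu_j,\ \nu_j\cos\varphi_j,\ \nu_j\sin\varphi_j).
\]
With a dot for $d/d\varphi$, we obtain
\[
(\nu_j\dot S-\dot T)(\nu_j+\xi-\dot S)=\nu_jS_1+T_1\quad\text{at }\varphi=\varphi_j,
\]
where $S_1,T_1$ are trigonometric polynomials of degree at most one. After multiplication by $S^2$, this reads
\[
(T\dot S-S\dot T)\bigl(T+S(\xi-\dot S)\bigr)=S(TS_1+ST_1).
\]
Both sides have degree at most four and agree at nine points of the circle, so they are identical. Thus $S$ divides $T^2\dot S$.

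If $\beta\ne0$, then $S$ has a complex zero $\varphi_0$. As $\dot S$ vanishes there to a lower order than $S$, we get $T(\varphi_0)=0$. Write $wS$ and $wT$ as polynomials in $w=e^{i\varphi}$, and cancel the factor $w-e^{i\varphi_0}$ in \eqref{eq:ST}. For at least eight indices we obtain $\nu_j(c_1w_j+c_2)=c_3w_j+c_4$ with $c_1\neq0$, contrary to (iii).

Hence $\beta=0$, and \eqref{eq:frame} gives $(\nu_j-\xi)[X_j,h]=\rho u_j\cdot\rho x_j=i\rho^2$. This is \eqref{eq:core}.
\end{proof}

The identity \eqref{eq:core} holds only on a measurable set. The next lemma shows that this set is locally an interval.

\begin{lemma}\label{lem:local}
Let $t_*$ be regular. Suppose that $v\in\C^2$ and $\xi_*\in\R$ satisfy
\[
(\nu_j-\xi_*)[X_j(t_*),v]=i[v,v]\ne0,\qquad 1\le j\le9.
\]
Then there are an open interval $U$ and an interval $I$, possibly a single point, such that $t_*\in I\subset U$ and $h(t)=e^{i\xi_*(t-t_*)}\chi_I(t)\,v$ a.e.\ on $U$.
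\end{lemma}

\begin{proof}
Since $X_j$ is null, the hypothesis means that
\begin{equation}\label{eq:state}
X_j(t_*)=\frac{iv+w_jv^\perp}{\nu_j-\xi_*},\qquad|w_j|=1 .
\end{equation}
The vector $(\nu_j)_j$ is not in the column space of $\mathcal M(t_*)$. Otherwise $|\nu(\nu-\xi_*)-R(\nu)|^2=|P(\nu)|^2$ would hold at nine points for some linear $P,R$, which is impossible. Hence we can choose five indices $j$ and an open interval $U\ni t_*$ on which the system
\begin{equation}\label{eq:system}
[X_j,\nu_j\mathbf n+\mathbf m]+\kappa\nu_j=1
\end{equation}
for $(\mathbf n,\mathbf m,\kappa)\in\C^2\times\C^2\times\C$ is uniformly nonsingular. Its solution is absolutely continuous. At $t_*$ it is $\mathbf n=iv/[v,v]$, $\mathbf m=-\xi_*\mathbf n$, $\kappa=0$, and we may assume that $\mathbf n\ne0$ on $U$.

All points of $U$ are regular, so \eqref{eq:core} forces $[h,h]\ne0$ a.e.\ on $E\cap U$. It then gives
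\begin{equation}\label{eq:onE}
\mathbf n=ih/[h,h],\qquad\mathbf m=-\xi\mathbf n,\qquad\kappa=0\qquad\text{a.e.\ on }E\cap U.
\end{equation}
Differentiating \eqref{eq:system}, we get
\begin{equation}\label{eq:dsystem}
[X_j,\nu_j\mathbf n'+\mathbf m']+\kappa'\nu_j=-i\nu_j+i\kappa\nu_j^2-[h,\nu_j\mathbf n+\mathbf m].
\end{equation}
Thus $\kappa'=-i+O(|\kappa|)$ a.e.\ on $U\setminus E$. After shrinking $U$, we have $\im\kappa'<0$ a.e.\ on $U\setminus E$, whereas $\kappa'=0$ a.e.\ on $E\cap U$. So $\im\kappa$ is nonincreasing. Its zero set $I$ is an interval which contains $t_*$ and equals $E\cap U$ up to a null set.

Assume that $|I|>0$. By \eqref{eq:onE}, $\xi$ has an absolutely continuous representative on $I$, with $\xi(t_*)=\xi_*$. Since $[h,\mathbf n]=-i$, the right side of \eqref{eq:dsystem} equals $-i\xi=[X_j,(\nu_j-\xi)i\xi\mathbf n]$ a.e.\ on $I$. Therefore
\[
\bigl[X_j,\ (\nu_j-\xi)(\mathbf n'-i\xi\mathbf n)-\xi'\mathbf n\bigr]=0
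\]
for the five chosen indices. Nonsingularity yields $\mathbf n'=i\xi\mathbf n$ and $\xi'=0$. Since $h=-i\mathbf n/[\mathbf n,\mathbf n]$ a.e.\ on $I$, the lemma follows.
\end{proof}

\begin{proposition}\label{prop:row}
For almost every $t_*$ with $[h(t_*),h(t_*)]\ne0$, there are a non-null vector $v$, a real number $\xi\notin\{\nu_1,\dots,\nu_9\}$ and open intervals $I\subset J$ such that $t_*\in I$, $|J|\ge1$ and
\[
h(t)=e^{i\xi t}\chi_I(t)\,v\qquad\text{a.e.\ on }J .
\]
\end{proposition}

\begin{proof}
We may assume that $t_*$ is regular, satisfies \eqref{eq:core} and is a density point of $E$. By Lemma~\ref{lem:local}, $h(t)=e^{i\xi t}v$ a.e.\ near $t_*$, with $v$ and $\xi$ as stated. Let $I=(s_-,s_+)$ be the largest open interval around $t_*$ on which this holds. Let $J=(t_-,t_+)$ be the largest open interval containing $I$ such that $h=0$ a.e.\ on $J\setminus I$.

Suppose that $|J|<1$. Solving \eqref{eq:osc} from the state \eqref{eq:state}, we find constants $\sigma_j\in\T$ such that
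\begin{equation}\label{eq:ends}
X_j(t_\pm)=\frac{e^{i\nu_jt_\pm}}{\nu_j-\xi}\Bigl(ie^{i(\xi-\nu_j)s_\pm}v+\sigma_jv^\perp\Bigr).
\end{equation}
We claim that there are linear polynomials $P_\pm\ne0$ and $R_\pm$, and constants $c_\pm$, with
\begin{equation}\label{eq:pm}
P_\pm(\nu_j)\sigma_j=R_\pm(\nu_j)e^{-i\nu_js_\pm}+c_\pm(\nu_j-\xi)e^{-i\nu_jt_\pm},\qquad1\le j\le9,
\end{equation}
where $c_\pm=0$ if $t_\pm=s_\pm$. The two ends are treated in the same way, so consider $t_+$.

If $t_+=s_+$, then $t_+$ is not regular. Otherwise Lemma~\ref{lem:local} would show that $h=e^{i\xi t}v$ or $h=0$ on a right neighbourhood of $t_+$, contrary to the maximality of $I$ or $J$. A relation between the columns of $\mathcal M(t_+)$ gives \eqref{eq:pm} with $c_+=0$ and $P_+\neq0$.

Now let $t_+>s_+$. By \eqref{eq:core}, the columns of $\mathcal M(t)$ and the vector $(1,\dots,1)$ are linearly dependent for a.e.\ $t\in E$. This is a closed condition, and every neighbourhood of $t_+$ meets $E$ in positive measure. So it holds at $t_+$, and \eqref{eq:ends} gives \eqref{eq:pm} with $(P_+,R_+,c_+)\ne0$. Since $0<t_+-s_+<1$, Lemma~\ref{lem:exp} shows that $P_+\neq0$. This proves the claim.

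One of $s_--t_-$ and $t_+-s_+$ is less than $1/2$, say $\tau=s_--t_-$. If $c_-\ne0$, then $0,\tau,-\tau$ are distinct modulo $1$. Taking squared moduli in \eqref{eq:pm} and applying Lemma~\ref{lem:exp}, we get $R_-=0$. Thus in all cases
\[
P_-(\nu_j)\sigma_j=R(\nu_j)e^{-i\nu_js}
\]
for some linear $R\neq0$ and some $s\in\{t_-,s_-\}$. Eliminating $\sigma_j$, we obtain
\[
P_+R\,e^{-i\nu s}=P_-R_+e^{-i\nu s_+}+c_+(\nu-\xi)P_-e^{-i\nu t_+}\qquad\text{at }\nu=\nu_1,\dots,\nu_9 .
\]
Since $s<s_+\le t_+<s+1$ and $P_+R\ne0$, this contradicts Lemma~\ref{lem:exp}.
\end{proof}

\section{Phase Retrieval from Finitely Many Frequencies}
In this section $\Omega$ contains an anchor set $\Omega_0$, and $f,g\in L^p(\R)$ satisfy $|Vf|=|Vg|$ on $\R\times\Omega$. With $F=(f,g)$ and $\zeta_l=e^{-2\pi i\theta_l}$, the $l$-th row is driven by
\[
h_l(t)=\zeta_lF(t+1)-F(t).
\]
The $\zeta_l$ are distinct. Hence $F(t)$ and $F(t+1)$ are linear combinations, with constant coefficients, of any two of the $h_l(t)$. We first show that the exponential forces of Proposition~\ref{prop:row} cannot occur when five rows are observed.

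\begin{lemma}\label{lem:mu}
There is a measurable function $\mu:\R\to\T$ such that
\begin{equation}\label{eq:mu}
g(t)=\mu(t)f(t),\qquad g(t+1)=\mu(t)f(t+1)\qquad\text{a.e.}
\end{equation}
Moreover, for a.e.\ $t$ with $h_l(t)\ne0$, we have $Vf(t,\omega)\ne0$ for all nine frequencies of the $l$-th row, and $Vg(t,\omega)=\mu(t)Vf(t,\omega)$ for at least eight of them.
\end{lemma}

\begin{proof}
We have $[h_l(t),h_l(t)]=q_t(\zeta_l)$, where
\[
q_t(\zeta)=[F(t),F(t)]+[F(t+1),F(t+1)]-2\re\bigl(\zeta[F(t+1),F(t)]\bigr),\qquad\zeta\in\T .
\]
Suppose that $q_t\not\equiv0$ on a set of times of positive measure. Such a $q_t$ has at most two zeros, so Proposition~\ref{prop:row} applies to three rows at some common point $t_*$. After renumbering the rows and shortening the intervals, we have
\[
h_l(t)=e^{i\xi_lt}\chi_{I_l}(t)v_l\quad\text{a.e.\ on }(a_l,a_l+1)\supset I_l\ni t_*,\qquad l=1,2,3,
\]
with $a_1\le a_2\le a_3$. The functions $h_1,h_2,h_3$ satisfy a linear relation with three nonzero coefficients. Hence $\xi_1=\xi_2=\xi_3=:\xi$.

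Let $G(x)=e^{-i\xi x}F(x)$ and $W=\operatorname{span}\{v_1,v_2,v_3\}$. Express $F(t)$ and $F(t+1)$ through $h_1,h_2$ on $(a_2,t_*]$, and through $h_2,h_3$ on $[t_*,a_2+1)$. We see that $t\mapsto(G(t),G(t+1))$ is a step function on $(a_2,a_2+1)$ with values in $W\times W$. It is constant near $t_*$ and has at most two jumps on each side of $t_*$. Counting a possible jump at $a_2+1$, we conclude that $G$ is a step function near $[t_*,t_*+1]$ with at most five jumps $\Delta_k\in W$, located at points $s_k\in(t_*,t_*+1)$.

Let $\omega$ belong to row $l\le3$ and put $\nu=2\pi\omega$, so that $\nu\ne\xi$. For $t$ near $t_*$, integration by parts gives
\[
e^{i\nu t}VF(t,\omega)=\frac i{\nu-\xi}\bigl(e^{i\xi t}v_l-e^{i\nu t}C_\nu\bigr),\qquad C_\nu=\sum_k\Delta_ke^{-i(\nu-\xi)s_k}.
\]
This vector is null for all such $t$. Hence
\[
[C_\nu,v_l]=0,\qquad[C_\nu,C_\nu]=-[v_l,v_l]\ne0 .
\]
By Lemma~\ref{lem:exp}, the first identity implies $[\Delta_k,v_l]=0$ for all $k$ and $l\le3$. So $C_\nu\in W$ is orthogonal to $W$, which contradicts the second.

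Therefore $q_t\equiv0$ for a.e.\ $t$. In particular, $\bigl||f|^2-|g|^2\bigr|^{1/2}$ is $1$-periodic. It belongs to $L^p(\R)$, so it vanishes. Thus $F(t)$ and $F(t+1)$ are null and mutually orthogonal, which gives \eqref{eq:mu}.

Now $h_l(t)$ is a multiple of the null vector $(1,\mu(t))$. At almost every point where it is nonzero, \eqref{eq:core} shows that at least eight of the $X_j$ are orthogonal to it, and hence are multiples of it. Together with \eqref{eq:first}, this proves the last assertion.
\end{proof}

The exceptional frequency may depend on $t$. We deal with this by a majority argument.

\begin{lemma}\label{lem:majority}
Let $U$ be an open interval and let $\Gamma\subset\Omega$ have an odd number of elements. Suppose that $Vf$ has no zero on $U\times\Gamma$, and put $\lambda_\omega=Vg(\cdot,\omega)/Vf(\cdot,\omega)$ for $\omega\in\Gamma$. Let $A'\subset U$ be a measurable set such that
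\begin{enumerate}
\item[(a)] for a.e.\ $t\in A'$, more than half of the $\lambda_\omega(t)$ equal $\mu(t)$;
\item[(b)] for a.e.\ $t\in U\setminus A'$, we have $\partial_tVf(t,\omega)=0$ for all $\omega\in\Gamma$.
\end{enumerate}
If more than half of the $\lambda_\omega$ take the value $\lambda$ at some point of $U$, then $\mu=\lambda$ a.e.\ on $A'$.
\end{lemma}

\begin{proof}
By \eqref{eq:mu}, $\partial_tVg=\mu\,\partial_tVf$, so $\lambda_\omega'=(\mu-\lambda_\omega)\,\partial_tVf/Vf$. Let $d(t)$ be the median of the numbers $d_\omega(t)=|\lambda_\omega(t)-\lambda|$. It is locally absolutely continuous. By (a) and (b), for a.e.\ $t$ there is an $\omega$ with $d(t)=d_\omega(t)$ and $\lambda_\omega'(t)=0$. Since $d'=d_\omega'$ a.e.\ on $\{d=d_\omega\}$, we get $d'=0$ a.e. As $d$ vanishes at one point, it vanishes on $U$. Finally, $d=|\mu-\lambda|$ a.e.\ on $A'$ by (a).
\end{proof}

By Lemma~\ref{lem:mu}, conditions (a) and (b) hold when $\Gamma$ is the $l$-th row and $A'=U\cap\{h_l\ne0\}$.

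\begin{theorem}\label{thm:finite}
Let $\Omega_0$ be an anchor set. If $f\in L^p(\R)$ and $\mathcal V_\phi f$ has no zero on $\R\times\Omega_0$, then $f$ is determined on $\R\times\Omega_0$. The signals satisfying this hypothesis form a dense $G_\delta$ subset of $L^p(\R)$.
\end{theorem}

\begin{proof}
Let $g$ have the same measurements. The set $\{h_1\ne0\}$ has positive measure, since otherwise $|f|$ would be periodic and hence zero. Apply Lemma~\ref{lem:majority} to the first row with $U=\R$. We find $\lambda\in\T$ such that $\mu=\lambda$ a.e.\ on $\{h_1\ne0\}$. For $u=g-\lambda f$, this gives
\[
\zeta_1u(t+1)-u(t)=(\mu(t)-\lambda)\bigl(\zeta_1f(t+1)-f(t)\bigr)=0\quad\text{a.e.}
\]
So $|u|$ is periodic, and $u=0$.

For each $n$, the signals whose STFT has no zero on $[-n,n]\times\Omega_0$ form an open set. To prove density, let $f_0(x)=e^{-R|x|}$ and let $x_0$ be the point of $[t,t+1]$ nearest to $0$. Using $|e^{is}-1|\le|s|$, we get
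\[
|Vf_0(t,\omega)|\ge f_0(x_0)\Bigl(\frac{1-e^{-R/2}}R-\frac{4\pi|\omega|}{R^2}\Bigr),
\]
which is positive on $\R\times\Omega_0$ for large $R$. For any $f\in L^p(\R)$, the $45$ curves $t\mapsto-Vf(t,\omega)/Vf_0(t,\omega)$ are locally rectifiable, so their union has area zero. Hence $f+\varepsilon f_0$ satisfies the hypothesis for a.e.\ $\varepsilon\in\C$.
\end{proof}

\section{Uniqueness above the Critical Density}
We keep the assumptions of Section 4. In addition, $\Omega$ now contains a nonresonant set $\Lambda$ with $D(\Lambda)>1/2$. Put
\[
A=\{t:(f(t),f(t+1))\ne(0,0)\},\qquad f_I=f\chi_I .
\]
For compactly supported $u,v\in L^1(\R)$, we write $u\approx v$ if $\hat u=\hat v$ at all but finitely many points of $\Lambda$. By Proposition~\ref{prop:BM}(i),
\begin{equation}\label{eq:short}
u\approx0\ \text{ and }\ \operatorname{diam}(\operatorname{supp}u)\le\tfrac12\quad\Longrightarrow\quad u=0 .
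\end{equation}
We say that a time $t$ has \emph{type} $\lambda\in\T$ if $V(g-\lambda f)(t,\omega)=0$ for all but at most three $\omega\in\Lambda$.

\begin{lemma}\label{lem:type}
Almost every $t_*\in A$ has type $\mu(t_*)$ and has a neighbourhood $U$ such that $g=\mu(t_*)f$ a.e.\ on $U\cup(U+1)$.
\end{lemma}

\begin{proof}
Let $t_*\in A$ be a density point of $A$ at which the conclusions of Lemma~\ref{lem:mu} hold, and put $\lambda=\mu(t_*)$. There are two rows $l,l'$ with $h_l(t_*)\ne0$ and $h_{l'}(t_*)\neq0$. Lemma~\ref{lem:majority} applies to both on a small interval $U\ni t_*$. Since $A\subset\{h_l\ne0\}\cup\{h_{l'}\ne0\}$, we get $\mu=\lambda$ a.e.\ on $A\cap U$. That is, $g=\lambda f$ a.e.\ on $U\cup(U+1)$.

Consequently, $d_\omega=V(g-\lambda f)(t,\omega)$ does not depend on $t\in U$. Suppose that $d_\omega\ne0$ at four points $\omega_1<\dots<\omega_4$ of $\Lambda$. Put $z_k=e^{-2\pi i\omega_k}$ and $e_k(t)=\lambda\overline{d_{\omega_k}}e^{-2\pi i\omega_kt}$. Differentiating $|\lambda Vf+d_{\omega_k}|^2=|Vf|^2$ gives
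\[
\re\bigl(e_k(t)(z_kf(t+1)-f(t))\bigr)=0\quad\text{a.e.\ on }U .
\]
So the $4\times4$ determinant with rows $(e_k,z_ke_k,\overline{e_k},\overline{z_ke_k})$ vanishes a.e.\ on $A\cap U$. It is an exponential sum in $t$. By Laplace expansion, the coefficient of its highest frequency $\omega_3+\omega_4-\omega_1-\omega_2$ is a nonzero multiple of $(z_2-z_1)\overline{(z_4-z_3)}$. This is nonzero because $\Lambda$ is nonresonant. Hence the determinant has only isolated zeros, which contradicts $|A\cap U|>0$.
\end{proof}

Each relation $\approx$ has its own finite exceptional set, so we cannot pass to the limit in a chain of such relations. The next lemma replaces that limit in the hardest case. Its proof uses a determinant, in the spirit of the classical Hankel determinant criteria for rationality. It also uses the Galvin--Glazer form of Hindman's theorem \cite[Chapter 5]{HS}: there is a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$ such that every $S\in\mathcal U$ satisfies $\{k:S-k\in\mathcal U\}\in\mathcal U$ and contains all finite sums of distinct terms of some infinite sequence. Here $S-k=\{n\in\mathbb N:n+k\in S\}$.

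\begin{lemma}\label{lem:chain}
There is no sequence $(q_n)_{n\in\Z}$ of nonzero integrable functions, supported in intervals $[a_n,b_n]$, such that
\[
b_n\le a_{n+1},\qquad b_n-a_n\le\tfrac12,\qquad b_{n+2}-a_n\le1,\qquad q_n\approx q_0
\]
for all $n$, and $\|q_n\|_1\to0$ as $|n|\to\infty$.
\end{lemma}

\begin{proof}
Suppose that such a sequence exists, and fix $\ell$ with $1/2<\ell<\min\{1,D(\Lambda)\}$.

(i)\, The interval $[y,y+\ell]$ contains $[a_n,b_n]$ exactly when $y\in Y_n:=[b_n-\ell,a_n]$. The $Y_n$ are disjoint. Otherwise some nonzero $q_n-q_{n'}\approx0$ would be supported in an interval of length $\ell$, contrary to Proposition~\ref{prop:BM}(i). Their lengths lie between $\ell-\frac12$ and $1$. The gap $G_n$ between $Y_n$ and $Y_{n+1}$ satisfies
\[
|Y_{n+2}|-|G_n|=2\ell-(b_{n+2}-a_n)+(a_{n+2}-b_{n+1})\ge2\ell-1 .
\]
With $\varepsilon=(2\ell-1)/3$, each $Y_{n+2}$ thus contains more points of $\varepsilon\Z$ than $G_n$ does. Summing over $n$, we find an integer $R$ such that the set
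\[
Y=\Bigl\{y\in\Z:\varepsilon y\in\bigcup_nY_n\Bigr\}
\]
contains more than half of any $R$ consecutive integers.

(ii)\, We claim that there is $y_0\in Y$ with the following property. For all $m,M\in\mathbb N$ there are integers $k_1<\dots<k_m$, with gaps at least $M$, such that
\begin{equation}\label{eq:pattern}
y_0+k_j-k_i\in Y,\qquad1\le i,j\le m .
\end{equation}
Let $Y_\pm=\{y\in\Z:\{k:y\pm k\in Y\}\in\mathcal U\}$. On any finite set, $Y_\pm$ agrees with a translate of $Y$. So $Y_+$ and $Y_-$ also contain more than half of any $R$ consecutive integers.

If $y\in Y_+$, the first property of $\mathcal U$ gives $\{k:y+k\in Y\cap Y_+\}\in\mathcal U$. Intersect these sets over $y\in Y_+\cap[1,R]$. We find $k$ such that $Y\cap Y_+$ contains more than half of the integers in $[k+1,k+R]$. Hence there is a point $y_0\in Y\cap Y_+\cap Y_-$.

The set $\{k\ge M:y_0+k\in Y,\ y_0-k\in Y\}$ belongs to $\mathcal U$, so it contains all finite sums of a sequence $d_1,d_2,\dots$. Then $k_i=d_1+\dots+d_i$ satisfies \eqref{eq:pattern}.

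(iii)\, Fix $m$ with $m\ell<(m-1)D(\Lambda)$. Define $n(i,j)$ by $\varepsilon(y_0+k_j-k_i)\in Y_{n(i,j)}$. The index $n_0=n(i,i)$ depends only on $y_0$. Put
\[
\Delta(\omega)=\det\bigl(\hat q_{n(i,j)}(\omega)\bigr)_{i,j=1}^m .
\]
For every permutation $\sigma$ we have $\sum_i(k_{\sigma(i)}-k_i)=0$. Therefore $\Delta$ is the Fourier transform of an integrable function supported in $m\varepsilon y_0+[0,m\ell]$.

At all but finitely many points of $\Lambda$, all entries of the matrix are equal. Subtracting the first row from the others, we see that $\Delta$ vanishes there to order at least $m-1$. By Proposition~\ref{prop:BM}(i), $\Delta\equiv0$. As $M\to\infty$, the off-diagonal entries tend to zero uniformly. Hence $(\hat q_{n_0})^m\equiv0$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\phi=\chi_{[-B,B]}$ and $1\le p<\infty$. Suppose that $\Omega$ contains an anchor set and a nonresonant set $\Lambda$ with $D(\Lambda)>B$. Then every $2B$-nonseparable $f\in L^p(\R)$ is determined up to a global phase, among all functions in $L^p(\R)$, by the measurements
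\[
\{|\mathcal V_\phi f(t,\omega)|:\ t\in\R,\ \omega\in\Omega\}.
\]
\end{theorem}

\begin{proof}
Let $g\in L^p(\R)$ have the same measurements, and suppose that $g\ne\lambda f$ for every $\lambda\in\T$. We reach a contradiction in five steps.

(i)\, \emph{Types and nodes.} The pairs $(t,\lambda)$ such that $t$ has type $\lambda$ form a closed subset of $\R\times\T$. By Lemma~\ref{lem:type}, every point in the essential support of $\chi_A$ therefore has a type. This support is nonempty, and $Vf$ and $Vg$ are constant in $t$ on each complementary interval. So every $t\in\R$ has a type.

Call $t$ a \emph{node} if $f_{[t,t+1]}\approx0$. In that case also $g_{[t,t+1]}\approx0$. Suppose that $t$ is not a node and has type $\lambda$. Choose a set $\Gamma$ of seven frequencies in $\Lambda$ at which $Vf(t,\cdot)\neq0$. Let $U_t$ be the largest open interval around $t$ such that $Vf$ has no zero on $U_t\times\Gamma$. At any time in $U_t$, each of its types equals at least four of the seven ratios $\lambda_\omega$. Hence Lemma~\ref{lem:majority} applies with $A'=A\cap U_t$, and
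\begin{equation}\label{eq:Ut}
g=\lambda f\quad\text{a.e.\ on }U_t\cup(U_t+1).
\end{equation}

(ii)\, \emph{No function $u=g-\lambda f$, $\lambda\in\T$, vanishes on an interval of length $1$.} Suppose that $u=0$ on $[b-1,b]$. We show that $u$ vanishes on a right neighbourhood of $b$. The same argument works at the left end, so this forces $u=0$ on $\R$, contrary to our assumption.

If $f$ is not a.e.\ zero on $(b-1,b-\frac12)$, Lemma~\ref{lem:type} gives a point $t$ of type $\lambda$ in this interval. Then $u_{[b,t+1]}=u_{[t,t+1]}\approx0$, and \eqref{eq:short} shows that $u=0$ on $[b,t+1]$.

Otherwise $f_{[b-1,b]}$ is supported in $[b-\frac12,b]$, and it is nonzero by nonseparability. By \eqref{eq:short}, $b-1$ is not a node. It has type $\lambda$, so $u=0$ near $b$ by \eqref{eq:Ut}.

(iii)\, \emph{Runs.} A \emph{run} of phase $\lambda=\lambda_K$ is a closed interval $K$ with $|A\cap K|>0$ which is maximal subject to $g=\lambda f$ a.e.\ on $K\cup(K+1)$. By Lemma~\ref{lem:type}, the runs cover almost all of $A$. Distinct runs satisfy $|A\cap K\cap K'|=0$. Hence there are countably many runs, none contains another, and they are ordered from left to right. By maximality, between two runs of the same phase there is a run of a different phase.

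Every run $K$ has length less than $1/2$. Indeed, let $u=g-\lambda_Kf$. Then $Vu$ is constant in $t$ on $K$, and some point of $K$ has type $\lambda_K$. So $u_{[t,t+1]}\approx0$ for all $t\in K$. If $[t-\frac12,t]\subset K$, then $u=0$ on $[t+\frac12,t+1]$. By \eqref{eq:short}, $u=0$ on $[t,t+1]$, contrary to (ii).

Both endpoints of $K$ are nodes. Suppose that an endpoint $t$ is not. If $|A\cap K\cap U_t|=0$, then $Vf$ is constant in time on $K\cap U_t$. This forces $K\subset U_t$ and $|A\cap K|=0$, which is false. So $|A\cap K\cap U_t|>0$, and the phase in \eqref{eq:Ut} is $\lambda_K$. This contradicts the maximality of $K$.

Subtracting the node relations at the two endpoints, we get
\begin{equation}\label{eq:shift}
f_K\approx f_{K+1}.
\end{equation}
These two functions are not both zero. By \eqref{eq:short}, neither is zero.

(iv)\, \emph{The shift of runs.} We now have two decompositions
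\[
f=\sum_Kf_K=\sum_Kf_{K+1}
\]
into nonzero restrictions of $f$ to intervals. In each of them the pieces are ordered, $g/f$ is constant on each piece, and two pieces with the same phase are separated by a piece with a different phase. A piece of one decomposition cannot overlap two pieces of the other, since it would then contain everything between them. Hence the decompositions coincide. In other words, there is a bijection $K\mapsto K^+$ of the runs, preserving order and phase, such that
\[
f_{K^+}=f_{K+1}.
\]

Denote its iterates by $K^{(n)}$, $n\in\Z$. Since $|K|<1/2$, each step moves the left end of the support to the right by more than $1/2$. Using \eqref{eq:shift} and $f\in L^p(\R)$, we obtain
\begin{equation}\label{eq:orbit}
f_{K^{(n)}}\approx f_K,\qquad\|f_{K^{(n)}}\|_1\to0\quad\text{as }|n|\to\infty .
\end{equation}
If $\alpha$ is the left endpoint of $K$, then
\begin{equation}\label{eq:window}
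f_{[\alpha,\alpha+1]}=\sum_{K\le K'<K^+}f_{K'} .
\end{equation}
As $\alpha$ is a node, it follows that
\begin{equation}\label{eq:two}
\sum_{K\le K'<K^+}f_{K'}\approx0,\qquad\sum_{K\le K'<K^+}\lambda_{K'}f_{K'}\approx0 .
\end{equation}

(v)\, \emph{Counting the runs in a window.} Fix a run $K$, and let $r$ be the number, possibly infinite, of runs $K'$ with $K\le K'<K^+$.

Case 1: $r\le2$. Adjacent runs have different phases, so \eqref{eq:two} gives $f_K\approx0$. This contradicts \eqref{eq:short}.

Case 2: $r\ge4$. Choose four of these runs. By \eqref{eq:window}, the four pieces of $f$ belonging to their $n$-th iterates lie side by side in an interval of length $1$. So one of them has support of diameter at most $1/4$. Hence there is a run $K'$ such that $p_n=f_{K'^{(n)}}$ has support of diameter at most $1/4$ for infinitely many $n\ge0$.

For two such indices $n,n'$, the function $|\hat p_n|^2-|\hat p_{n'}|^2$ is the Fourier transform of an integrable function supported in $[-\frac14,\frac14]$. By \eqref{eq:orbit} and \eqref{eq:short}, it vanishes identically. Letting $n'\to\infty$ gives $p_n=0$, a contradiction.

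Case 3: $r=3$. The runs can be listed in increasing order as $K_n$, $n\in\Z$, with $K_n^+=K_{n+3}$. Their phases have period $3$ and adjacent phases differ, so the three phases are distinct. By \eqref{eq:two} and \eqref{eq:orbit}, $f_{K_n}\approx c_nf_{K_0}$ for a $3$-periodic sequence of nonzero constants $c_n$. Put $q_n=f_{K_n}/c_n$, and let $[a_n,b_n]$ be the convex hull of its support. Then $b_n\le a_{n+1}$ and $b_n-a_n<1/2$, while $b_{n+2}-a_n\le1$ by \eqref{eq:window} and $\|q_n\|_1\to0$ by \eqref{eq:orbit}. This contradicts Lemma~\ref{lem:chain}.
\end{proof}

By continuity, the times in Theorems~\ref{thm:finite} and~\ref{thm:main} may be restricted to any dense subset of $\R$. Combining Theorems~\ref{thm:lower} and~\ref{thm:main}, we obtain the critical density. The range of $L$ below includes all the values $L=2B-a$, $0<a\le B$, that occur in the two-window theorem of \cite{CLSZ1,CLSZ2}.

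\begin{corollary}
Let $\phi=\chi_{[-B,B]}$, $1\le p<\infty$ and $B\le L\le2B$, and let $\Omega_0$ be an anchor set. Call $\Omega$ sufficient if every $L$-nonseparable $f\in L^p(\R)$ is determined on $\R\times\Omega$.
\begin{enumerate}
\item[(i)] If $\mathfrak b>0$ and $B\mathfrak b$ is irrational, then $\mathfrak b\Z\cup\Omega_0$ is sufficient if and only if $\mathfrak b<1/B$.
\item[(ii)] If $\{\omega_n\}$ is a nonresonant positive sequence increasing to infinity with $\limsup n/\omega_n>B$, then $\{\omega_n\}\cup\Omega_0$ is sufficient.
\item[(iii)] The infimum of $D(\Omega)$ over all sufficient sets $\Omega$ equals $B$.
\end{enumerate}
\end{corollary}

\begin{proof}
A $B$-nonseparable signal is $L$-nonseparable, and an $L$-nonseparable signal is $2B$-nonseparable. If $B\mathfrak b$ is irrational, then $\mathfrak b\Z$ is nonresonant and $D(\mathfrak b\Z\cup\Omega_0)=1/\mathfrak b\ne B$. So (i) and (ii) follow from the two theorems. Part (iii) follows from (i) and Theorem~\ref{thm:lower}.
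\end{proof}

\end{document}
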